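# Hallucinated Control Attains the Local Minimax Regret up to Model Complexity under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The H-UCRL algorithm of Curi, Berkenkamp and Krause makes optimistic exploration practical by letting the planner choose, separately at every state, any transition within the model's confidence intervals. Its known regret bounds grow at least like $\sqrt T$ in the number of episodes, however easy the system is. In this paper, we show that H-UCRL adapts to the difficulty of each individual system. We assume Gaussian noise, known bounded rewards, a calibrated model and exact planning. We introduce a modulus that compares the suboptimality of a policy with how much it changes the distribution of the training data, and we bound the regret of H-UCRL by the model complexity times one plus this modulus. Up to a logarithmic factor and an additive constant, the modulus equals the local minimax regret of the system, defined through the hardest enlargement by one final transition with one unknown parameter. With finitely many features, our bound is polylogarithmic for finely discretized diffusions with known actuation and strongly convex action penalties, and its constants are polynomial. Finally, for every large $T$ we construct systems on which H-UCRL has polylogarithmic regret, while optimism over the parameter ellipsoid has regret $\tilde\Omega(\sqrt T)$, or greedy exploitation and Thompson sampling have linear regret.

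## 1 Introduction

Model-based reinforcement learning fits a statistical model to observed transitions and plans with it. To explore, the planner has to use the uncertainty of that model. H-UCRL (Curi et al., 2020) does so through *hallucinated* controls, which move each predicted transition within its confidence interval. Optimistic exploration thereby becomes an ordinary planning problem.

Hallucination looks like a statistical compromise, since the planner may combine favorable transitions that no single plausible parameter produces. The original analysis pays a factor exponential in the horizon. For Gaussian noise, Kakade et al. (2020) avoid this factor by optimizing over a parameter ellipsoid. Both guarantees are worst-case bounds that grow at least like $\sqrt T$. They do not say how expensive exploration is on a given system, or which form of optimism comes close to that cost.

**Contributions** We answer both questions, up to the complexity of the model, for Gaussian noise, known bounded rewards, calibrated models and exact planning. Our key observation is that the regret of H-UCRL in one episode is essentially a *product*. One factor is the model uncertainty along the executed policy. The other is the Hellinger distance between the data generated by that policy and by the optimal one (Proposition 1).

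This yields a regret bound in terms of a simple modulus of the system (Theorem 1). The bound needs no Lipschitz, excitation or gap condition, and the algorithm does not know the modulus. We then prove that the same modulus characterizes the local minimax regret, up to a logarithmic factor and an additive constant (Theorem 2). The alternatives in this benchmark append one transition to the system and need not belong to the learner's original model class.

In Section 4, we bound the modulus for action penalties and for finite action sets. We also show that ellipsoidal optimism, greedy exploitation and Thompson sampling all violate the bound of Theorem 1 (Theorem 3). Hallucination can therefore reduce the regret from $\tilde\Omega(\sqrt T)$ to $O(\log^2T)$, compared with exact optimism over the very ellipsoid from which its intervals are computed.

**Related Work** Worst-case bounds for nonlinear systems are given by Curi et al. (2020), Kakade et al. (2020) and Sukhija et al. (2025). We borrow the Gaussian change of measure and the truncation of accumulated uncertainty from Kakade et al. Z. Wang et al. (2025) obtain horizon-free and variance-dependent bounds for likelihood-based optimism.

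Faster rates are known under specific conditions. Gaps between action values give logarithmic regret in tabular and linear MDPs (Simchowitz and Jamieson, 2019; Dann et al., 2021; He et al., 2021), and we take the notion of nonnegative surpluses from Simchowitz and Jamieson. In control, logarithmic regret is known for linear systems with a known input matrix (Cassel et al., 2020) and for smooth nonlinear systems whose optimal policy is persistently exciting (J. Wang et al., 2025). Blanchet et al. (2026) study logarithmic regret, uniformly in the sampling frequency, for diffusions with linearly parameterized drift. Duan and Wainwright (2024) and S. Wang et al. (2026) derive fast rates from stability and growth conditions.

The closest idea to ours is due to Zhao et al. (2025). For KL-regularized objectives, they use the sign of an optimistic error to bound the regret by a squared error under the learner's own policy. Our inequality applies to unregularized problems and deterministic policies, and it covers the whole range between logarithmic and $\sqrt T$ regret.

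Hellinger moduli and hardest local alternatives come from statistical estimation (Donoho and Liu, 1991; Cai and Low, 2015). A different notion of instance optimality fixes the model class and asks for the best coefficient of $\log T$ (Wagenmaker and Foster, 2023). Optimism does not achieve that coefficient in general (Lattimore and Szepesvári, 2017), and we make no such claim. Osband and Van Roy (2017) argue that state-wise confidence sets are overly conservative. Theorem 3 exhibits an effect in the opposite direction.

## 2 Problem Statement and Background

We consider states $s\in\mathcal S$, actions $a\in\mathcal A$ and the dynamics

$$x_n=\chi(s_n,a_n),\qquad y_n=f(x_n)+u(s_n,a_n)+\omega_n,\qquad s_{n+1}=\Phi(s_n,x_n,y_n).\tag{1}$$

The maps $\chi,u,\Phi$ are known, the function $f$ with values in $\mathbb R^p$ is unknown, and $y_n$ is observed. All spaces are standard Borel and all maps are measurable.

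The choice $\chi(s,a)=(s,a)$, $u=0$, $\Phi(s,x,y)=y$ gives the model of Curi et al. (2020). We say that the *actuation is known* if $\chi(s,a)=s$. The map $\Phi$ accommodates a known noise scale and noise-free coordinates, such as the positions of a mechanical system.

**Assumption 1** (System properties). The noise vectors $\omega_n$ are i.i.d. $\mathcal N(0,I_p)$. The rewards $r_n(s,a)$ for $n<N$ and $r_N(s)$ are known and nonnegative, and $\sum_{n=0}^N\sup r_n\le1$.

Any bounded rewards can be brought into this form by shifting and scaling.

### 2.1 Model-based Reinforcement Learning

**Objective** Each episode starts at $s_0$ and has $N$ transitions. A policy $\pi$ maps the past observations of the episode deterministically to an action. A randomized learner draws such a policy before the episode. The performance is

$$J(\pi)=\mathbb E_\pi\Big[\sum_{n<N}r_n(s_n,a_n)+r_N(s_N)\Big].$$

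We write $V_n^*$ and $Q_n^*$ for the optimal value functions, and we fix a Markov policy $\pi^*$ that is greedy for $Q^*$. With $\Delta(\pi)=J(\pi^*)-J(\pi)$, the regret after $T$ episodes is $R_T=\sum_{t=1}^T\Delta(\pi_t)$.

**Model learning** An episode produces the data $\xi=(x_n,y_n)_{n<N}$. From the first $t$ episodes, the learner computes a mean $\mu_t$, a vector of uncertainties $\sigma_t$ and a scalar $\beta_t$. Throughout, $\delta\in(0,1/2]$.

**Assumption 2** (Calibrated model). With probability at least $1-\delta$, we have $|f(x)-\mu_t(x)|\le\beta_t\sigma_t(x)$ in every coordinate, for all $t\ge0$ and all $x$.

### 2.2 Exploration Strategies

**Greedy Exploitation and Thompson Sampling** Given a posterior over $f$, greedy exploitation maximizes the posterior expectation of the performance. Thompson sampling draws one model per episode and plays an optimal policy for it.

**Ellipsoidal Optimism** Suppose that $f(x)=\theta^\top\phi(x)$. Let $\hat\theta$ be the ridge estimate and let $\Lambda=I+\sum\phi\phi^\top$, summed over the observed inputs. This strategy maximizes the performance jointly over policies and parameters with $\|\theta-\hat\theta\|_\Lambda\le\beta_t$, as in Kakade et al. (2020).

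**H-UCRL** In episode $t$, the hallucinated control $\eta$ selects a point of the box

$$\mathcal B(x)=\{\mu_{t-1}(x)+\beta_{t-1}\operatorname{diag}(\sigma_{t-1}(x))\,\eta:\ \eta\in[-1,1]^p\}.$$

Planning in the augmented system amounts to the recursion $\tilde V_N=r_N$ and

$$\tilde V_n(s)=\max_{a\in\mathcal A}\ \max_{z\in\mathcal B(x)}\ r_n(s,a)+\mathbb E\,\tilde V_{n+1}\big(\Phi(s,x,z+u(s,a)+\omega)\big),\qquad x=\chi(s,a).\tag{2}$$

**Assumption 3** (Exact planning). The maxima in (2) and in the Bellman recursion of the true system are attained by measurable selections. The policy $\pi_t$ plays a maximizing action of (2).

Such selections exist if $\mathcal A$ is finite. They also exist if the actuation is known, $\mathcal A$ is compact, and $r_n$ and $u$ are continuous in the action.

## 3 The Regret of H-UCRL on a Given System

Model errors mislead a planner to the extent that they affect competing policies differently. If all nearly optimal policies produce nearly the same data, the errors should largely cancel. We now make this precise.

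### 3.1 The Exploration Modulus

Let $P^\pi$ be the law of the data $\xi$ when $\pi$ runs on the true system. We use the Hellinger distance

$$H(\pi,\pi')^2=\int\big(\sqrt{dP^\pi}-\sqrt{dP^{\pi'}}\big)^2\in[0,2],\qquad H(\pi)=H(\pi,\pi^*).$$

**Definition 1.** For real $T>0$, the *exploration modulus* of the system is

$$\kappa(T)=\sup_\pi\ \min\Big\{H(\pi)\sqrt T,\ \frac{H(\pi)^2}{\Delta(\pi)}\Big\},$$

where the ratio is $+\infty$ if $\Delta(\pi)=0$.

The modulus is nondecreasing and at most $\sqrt{2T}$. For a two-armed bandit with gap $z$, it equals $\min\{\sqrt{2T},2/z\}$. By definition, every policy satisfies

$$H(\pi)^2\le\kappa(T)^2/T+\kappa(T)\,\Delta(\pi).\tag{3}$$

### 3.2 Theoretical Analysis

**Model complexity** We measure the uncertainty met in episode $t$, and its total, by

$$Z_t=\min\Big\{1,\ 4\beta_{t-1}^2\sum_{n<N}\|\sigma_{t-1}(x_{n,t})\|_2^2\Big\},\qquad\Gamma_T=2\sum_{t=1}^TZ_t+2\log\frac1\delta.$$

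Let $U_t$ be the expectation of $Z_t$ given the earlier episodes. If $\beta_t$ is nondecreasing, then $\Gamma_T\le8\beta_T^2I_T+2\log(1/\delta)$, where $I_T$ is the complexity measure of Curi et al. (2020).

**General regret bound** The standard argument for optimism bounds the regret of an episode by a multiple of $\sqrt{U_t}$. Our main inequality multiplies this term by a Hellinger distance.

**Proposition 1.** *Under Assumptions 1 and 3, suppose that $f(x)\in\mathcal B(x)$ for all $x$ in episode $t$. Then every policy $\pi'$ satisfies*

$$J(\pi')-J(\pi_t)\le7\,H(\pi_t,\pi')\sqrt{U_t}+U_t.$$

The uncertainty along $\pi'$ does not appear. Hallucination is optimistic at every state, including those that only $\pi'$ visits, so their contribution has a favorable sign.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-2\delta$, H-UCRL satisfies*

$$R_T\le2\Gamma+63\,\Gamma\,\kappa(T/\Gamma)\qquad\text{for all }T\ge1\text{ and all }\Gamma\ge\Gamma_T.$$

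We prove both results in Appendix A. On every system, the bound is at most $2\Gamma_T+90\sqrt{\Gamma_TT}$. If the modulus is bounded, it is $O(\Gamma_T)$. There is no explicit dependence on the horizon.

**Gaussian Process Models** Suppose that each coordinate of $f$ has norm at most $B_f$ in the separable RKHS of a kernel $k$. Let $\mu_t$ and $\sigma_t$ be the GP posterior mean and standard deviation for the targets $y-u$ with unit noise variance. Let $\gamma_t=\frac12\log\det(I+K_t)$, where $K_t$ is the kernel matrix of the inputs observed in $t$ episodes.

**Corollary 1.** *Under Assumption 1, this model satisfies Assumption 2 with $\beta_t=B_f+\sqrt{2\gamma_t+2\log(p/\delta)}$, and $\Gamma_T\le32p\beta_T^2\gamma_T+2\log(1/\delta)$.*

For $d$ features of norm at most one, $\gamma_T\le\frac d2\log(1+NT/d)$. For the squared exponential kernel on a bounded domain, $\gamma_T$ is also polylogarithmic in $T$ (Srinivas et al., 2012). In both cases $\Gamma_T$ is polylogarithmic.

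**Local minimax regret** A lower bound for a single system needs alternatives, since otherwise the learner could simply play $\pi^*$. We allow alternatives that differ in one parameter with three possible values.

Let $\Psi$ be the standard normal distribution function. Take a measurable function $\psi$ of the data with $|\psi|\le1/3$, and put $g=\Psi^{-1}(1/2+\psi)$. For $i\in\{-1,0,1\}$, *system $i$* runs the original episode and then one more scalar transition $y_N=i\,g(\xi)+\omega_N$. It pays an extra reward of one if $y_N>0$, so its performance is

$$J_i(\pi)=J(\pi)+\tfrac12+i\,\mathbb E_\pi\psi(\xi).$$

These systems have the form (1) once the state stores the data, and system $0$ has the same regret as the original one. We define the *local minimax regret* as

$$L_T=\sup_\psi\ \inf_{\text{learner}}\ \max_{i\in\{-1,0,1\}}\ \mathbb E_i[\text{regret in system }i\text{ after }T\text{ episodes}].$$

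The learner in this definition knows $f$, $\psi$ and $T$. Only $i$ is hidden.

**Theorem 2.** *There is a universal constant $C$ such that, for every system that satisfies Assumption 1 and has an optimal policy $\pi^*$, and for every $T\ge1$,*

$$\kappa(T)\le C(1+L_T)\qquad\text{and}\qquad L_T\le C\big(1+\kappa(T)\log(2T)\big).$$

*Under Assumptions 1–3, with probability at least $1-2\delta$, H-UCRL therefore satisfies $R_T\le C\,\Gamma_T(1+L_T)$ for all $T$.*

We prove this in Appendix B. Thus H-UCRL, which has to learn all of $f$, is within its model complexity of a benchmark in which only $i$ has to be learned. Some factor of this kind is unavoidable: a bandit with $d$ arms and equal gaps $z$ has $\kappa\le2/z$, yet uniformly good learners incur regret of order $d\log(T)/z$ (Lai and Robbins, 1985).

## 4 Examples and Comparisons

Theorem 1 reduces the regret analysis to a question about the true system alone. We answer that question in two settings and then compare exploration strategies. The proofs are in Appendices D and E.

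**Action Penalties** The experiments of Curi et al. (2020) focus on penalized actions. We consider a diffusion on $\mathbb R^p$ over one unit of time, discretized into $N$ steps:

$$s_{n+1}=s_n+\frac{F(s_n)+B(s_n)a_n}{N}+\frac{\varsigma}{\sqrt N}\,\omega_n,\qquad r_n(s,a)=\frac{r(s)-\rho\,c(a)}N,\qquad r_N=0.\tag{4}$$

The drift $F$ is unknown, while $B$ and $\varsigma>0$ are known.

**Corollary 2.** *In (4), let $\mathcal A$ be convex and compact, let $c$ be continuous and 1-strongly convex, and let $\rho>0$. Suppose that $0\le r-\rho c\le1$, $\|F+Ba\|\le M$ and $\|B\|\le b$ everywhere, and that*

$$\frac N{1+\log N}\ge\Big(1+\frac{22M^2}{\varsigma^2}\Big)\max\Big\{1,\frac{2b^2}{\rho\varsigma^2}\Big\}.\tag{5}$$

*Then $\kappa\le2b^2/(\rho\varsigma^2)$. Under Assumptions 1–3, with probability at least $1-2\delta$, H-UCRL satisfies*

$$R_T\le\Big(2+\frac{126\,b^2}{\rho\varsigma^2}\Big)\Gamma_T\qquad\text{for all }T.$$

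The system may be underactuated, and $F$ and $r$ may be discontinuous. If $F$ is linear in $d$ features of norm at most one, then $\gamma_T\le\frac d2\log(1+T/(d\varsigma^2))$, so the regret is $O(\log^2T)$ uniformly in $N$. The dependence on $1/\varsigma$ is polynomial, although noise alone may need a time exponential in $1/\varsigma^2$ to reach a distant reward.

**Finite Action Sets** Here $f$ may depend on the action arbitrarily. Let $\operatorname{gap}_n(s)$ be the smallest value of $V_n^*(s)-Q_n^*(s,a)$ over $a\ne\pi_n^*(s)$.

**Corollary 3.** *Let $\mathcal A$ be finite, let Assumption 1 hold, and let $z_0,\alpha>0$. If*

$$\mathbb P_{\pi^*}\big(\min\nolimits_n\operatorname{gap}_n(s_n)<z\big)\le(z/z_0)^\alpha\qquad\text{for all }z>0,$$

*then $\kappa(T)\le4(T/z_0^\alpha)^{1/(2+\alpha)}$. If $\min_n\operatorname{gap}_n(s_n)\ge z_0$ almost surely under $\pi^*$, then $\kappa\le2/z_0$.*

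The condition concerns only the optimal policy. For $\alpha=1$ and polylogarithmic $\Gamma_T$, Theorem 1 gives regret $\tilde O(T^{1/3})$.

**H-UCRL vs. Other Strategies** The other strategies of Section 2.2 do not adapt to the modulus. The systems below depend on $T$. They satisfy Assumption 1 and have two actions, known actuation, an action penalty, one-hot features and $\kappa\le20$.

**Theorem 3.**

*(a) Let $\bar\beta\ge1$ and $T\ge130\bar\beta^2$. There is such a system with two features and $\|\theta\|\le3$ on which ellipsoidal optimism, with any radii in $[1,\bar\beta]$, has $R_T\ge\sqrt T/(800\bar\beta)$ with probability at least $3/4$.*

*(b) Let $T\ge2$. There is such a system with $O(\log T)$ features and $\|\theta\|=O(\log T)$ on which greedy exploitation and Thompson sampling with the prior $\mathcal N(0,I)$ each have $R_T\ge T/20$ with probability at least $0.98$. This remains true for any rescaling of the sampling covariance.*

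For fixed $\delta$, Theorem 1 and Corollary 1 bound the regret of H-UCRL by $O(\log^2T)$ in (a) and by $O(\log^4T)$ in (b). With the radius of Corollary 1, ellipsoidal optimism has regret $\Omega(\sqrt{T/\log T})$ in (a), although the intervals of H-UCRL are exactly the projections of its ellipsoid.

The reason is that an ellipsoid imposes one budget of optimism on all states. The planner spends it on frequently visited states, even when no decision depends on them, and leaves too little for a rare state where exploration matters.

## 5 Conclusions

We characterized the local minimax regret of systems with Gaussian noise and bounded rewards by a Hellinger modulus, up to a logarithmic factor and an additive constant. With a calibrated model and exact planning, H-UCRL attains this regret up to its model complexity, whereas ellipsoidal optimism does not.

Our results do not cover general sub-Gaussian noise, restricted policy classes or approximate planners. Moreover, the lower bound enlarges the model, so a learner that relies on one fixed, narrow class may do better on that class.

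## Broader Impact

This work is theoretical. Its guarantees concern expected performance and do not ensure safe behavior during exploration.

# Appendix

| Section | Results proved |
|---|---|
| A | Proposition 1 and Theorem 1 |
| B | Theorem 2 |
| C | Corollary 1 |
| D | Corollaries 2 and 3 |
| E | Theorem 3 |

## A Proofs for the General Regret Bound

### A.1 Notation

Fix an episode $t$ in which $f(x)\in\mathcal B(x)$ for all $x$, and condition on the earlier episodes. Write $\pi=\pi_t$, $U=U_t$ and $w(x)=2\beta_{t-1}\|\sigma_{t-1}(x)\|_2$. Then $\|z-f(x)\|\le w(x)$ for all $z\in\mathcal B(x)$. Backward induction gives $0\le\tilde V_n\le1$.

Let $G_n(s,x,m)=\mathbb E\,\tilde V_{n+1}(\Phi(s,x,m+\omega))$. With $x=\chi(s,a)$, we define the *surplus*

$$e_n(s,a)=\max_{z\in\mathcal B(x)}G_n\big(s,x,z+u(s,a)\big)-G_n\big(s,x,f(x)+u(s,a)\big)\ \ge0.$$

By (2), for all $s$ and $a$, and with the expectation taken under the true dynamics,

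$$\tilde V_n(s)\ge r_n(s,a)+e_n(s,a)+\mathbb E[\tilde V_{n+1}(s_{n+1})\mid s_n=s,\ a_n=a].\tag{6}$$

Equality holds for the action chosen by $\pi$.

Under any policy, $(s_n,a_n,x_n)$ is a function of $y_0,\dots,y_{n-1}$. We write $\mathbb E_n$ for the expectation given these observations, and we abbreviate $e_n=e_n(s_n,a_n)$ and $w_n=w(x_n)$. Let $\nu$ be the first $n<N$ with $\sum_{k\le n}w_k^2>1$, and let $\nu=N$ if there is none. The event $\{n<\nu\}$ is determined by $y_0,\dots,y_{n-1}$. By the definition of $U$,

$$\mathbb E_\pi\sum_{n<\nu}w_n^2\le U,\qquad\mathbb P_\pi(\nu<N)\le U.\tag{7}$$

Finally, let $S=\sum_{n<\nu}e_n$ be the stopped surplus along $\pi$, and let $S'$ be the same quantity along $\pi'$. Both are nonnegative functions of $y=(y_0,\dots,y_{N-1})$.

### A.2 Bounding the Regret

We start with three facts about Gaussian smoothing.

**Lemma 1.** *Let $h:\mathbb R^p\to[0,1]$ be measurable and let $\bar h(m)=\mathbb E\,h(m+\omega)$. Then $\|\nabla\bar h\|\le1/2$ and $\|\nabla^2\bar h\|\le1/2$. Moreover, for $\|v\|\le1$,*

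$$|\bar h(m+v)-\bar h(m)|^2\le(\mathrm e-1)\,\|v\|^2\operatorname{Var}h(m+\omega).$$

*Proof.* For a unit vector $v$, put $X=\langle v,\omega\rangle$. The first two derivatives of $\bar h$ along $v$ are $\mathbb E[(h-\frac12)X]$ and $\mathbb E[(h-\frac12)(X^2-1)]$, with $h$ evaluated at $m+\omega$. The first two claims follow from $\mathbb E|X|<1$ and $\mathbb E|X^2-1|=4/\sqrt{2\pi\mathrm e}<1$.

For the last claim, let $\ell=\exp(\langle v,\omega\rangle-\|v\|^2/2)$. The difference equals the covariance of $h(m+\omega)$ and $\ell$. Since $\operatorname{Var}\ell=\mathrm e^{\|v\|^2}-1\le(\mathrm e-1)\|v\|^2$, Cauchy–Schwarz gives the result. ∎

Next, we express the regret through a difference of surpluses.

**Lemma 2.** $J(\pi')-J(\pi)\le\mathbb E_\pi S-\mathbb E_{\pi'}S'+U$.

*Proof.* Summing (6) along $\pi'$ and dropping nonnegative terms gives $\tilde V_0(s_0)\ge J(\pi')+\mathbb E_{\pi'}S'$.

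Along $\pi$ we have equality in (6), so $\tilde V_0(s_0)=J(\pi)+\mathbb E_\pi\sum_{n<N}e_n$. Summing from step $k$ instead gives $\mathbb E_k\sum_{n\ge k}e_n\le\tilde V_k(s_k)\le1$. Applying this on each event $\{\nu=k\}$ with $k<N$ and using (7), we obtain $\tilde V_0(s_0)\le J(\pi)+\mathbb E_\pi S+U$. Combining the two bounds proves the claim. ∎

We now bound the second moment of $S$. The argument is a martingale form of the Carleson embedding (see Garsia, 1973).

**Lemma 3.** $\mathbb E_\pi S^2\le7U$.

*Proof.* All expectations are under $\pi$. Let $v_n$ be the variance of $\tilde V_{n+1}(s_{n+1})$ given $y_0,\dots,y_{n-1}$. For $n<\nu$ we have $w_n\le1$, so Lemma 1 gives $e_n\le\sqrt{(\mathrm e-1)v_n}\,w_n$.

By (6), the process $X_n=1-\tilde V_n(s_n)\in[0,1]$ satisfies $\mathbb E_nX_{n+1}\ge X_n$. Hence $v_n\le\mathbb E_nX_{n+1}^2-X_n^2$, and telescoping gives

$$\mathbb E_k\sum_{n=k}^{N-1}v_n\le1\qquad\text{for every }k.$$

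Let $Y_n=\max_{k\le n}(\mathbb E_kS)^2$ and $Y_{-1}=0$. This process is adapted and nondecreasing, so

$$\mathbb E\sum_{n<N}v_nY_n=\mathbb E\sum_{k<N}(Y_k-Y_{k-1})\,\mathbb E_k\sum_{n=k}^{N-1}v_n\le\mathbb EY_{N-1}\le4\,\mathbb ES^2.$$

The last step is Doob's $L^2$ inequality. By the tower property, Cauchy–Schwarz and (7),

$$\mathbb ES^2=\mathbb E\sum_{n<\nu}e_n\,\mathbb E_nS\le\sqrt{\mathrm e-1}\,\Big(\mathbb E\sum_{n<\nu}w_n^2\Big)^{1/2}\Big(\mathbb E\sum_{n<N}v_nY_n\Big)^{1/2}\le2\sqrt{(\mathrm e-1)\,U\,\mathbb ES^2}.$$

Since $S$ is bounded, $\mathbb ES^2\le4(\mathrm e-1)U\le7U$. ∎

It remains to compare the two expectations in Lemma 2.

**Lemma 4.** *With $H=H(\pi,\pi')$, we have $\mathbb E_\pi S-\mathbb E_{\pi'}S'\le2H\sqrt{\mathbb E_\pi S^2}+H\sqrt U$.*

*Proof.* Let $m_n(y)$ and $m_n'(y)$ be the conditional means of $y_n$ under the two policies, and let $\varphi$ be the density of $\omega$. The densities of $y$ are $q=\prod_n\varphi(y_n-m_n)$ and $q'=\prod_n\varphi(y_n-m_n')$.

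Let $A$ be the set of $y$ for which both policies produce the same inputs $x_0,\dots,x_{N-1}$. On $A$ they also produce the same states and the same $\nu$. Outside $A$ their data differ, so

$$H^2=2-2\int_A\sqrt{qq'}.$$

Put $D=\sum_n\|m_n-m_n'\|^2$. Completing the square gives $\sqrt{qq'}=\bar q\,\mathrm e^{-D/8}$, where $\bar q=\prod_n\varphi(y_n-\frac{m_n+m_n'}2)$ is a probability density. Using $v\mathrm e^{-v}\le1-\mathrm e^{-v}$ with $v=D/8$, we get

$$\int_AD\sqrt{qq'}\le8\int_A(1-\mathrm e^{-D/8})\,\bar q\le8\Big(1-\int_A\sqrt{qq'}\Big)=4H^2.\tag{8}$$

Let $q_0=\mathbf 1_A\min\{q,q'\}$. Since $S'\ge0$,

$$\mathbb E_\pi S-\mathbb E_{\pi'}S'\le\int(q-q_0)\,S+\int q_0\,(S-S').\tag{9}$$

For the first term, note that $q-q_0\le2\sqrt q\,|\sqrt q-\mathbf 1_A\sqrt{q'}|$ and $\int(\sqrt q-\mathbf 1_A\sqrt{q'})^2\le H^2$. By Cauchy–Schwarz, this term is at most $2H\sqrt{\mathbb E_\pi S^2}$.

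For the second term, fix $y\in A$ and a step $n$. Let $u$ and $u'$ be the values of the known term in (1) under the two policies, so that $u-u'=m_n-m_n'$. Write $G=G_n(s_n,x_n,\cdot)$ and $f=f(x_n)$. For every $z\in\mathcal B(x_n)$, the Hessian bound of Lemma 1 gives

$$\big|[G(z+u)-G(f+u)]-[G(z+u')-G(f+u')]\big|\le\tfrac12w_n\|m_n-m_n'\|.$$

The two surpluses are the maxima of the two brackets over the same box, so they differ by at most this amount. Hence $|S-S'|\le\frac12(\sum_{n<\nu}w_n^2)^{1/2}\sqrt D$ on $A$.

Now $q_0\le q$ and $q_0\le\mathbf 1_A\sqrt{qq'}$. By Cauchy–Schwarz, (7) and (8), the second term of (9) is at most $\frac12\sqrt U\cdot2H$. ∎

*Proof of Proposition 1.* Combine Lemmas 2–4 and use $2\sqrt7+1\le7$. ∎

*Proof of Theorem 1.* For $z\in[0,1]$ we have $\mathrm e^{-z}\le1-z/2$. Thus $\exp\big(\sum_{t\le T}(U_t/2-Z_t)\big)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$, we have $\sum_{t\le T}U_t\le\Gamma_T$ for all $T$. We work on the intersection of this event with the event of Assumption 2.

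Fix $\Gamma\ge\Gamma_T$ and write $\kappa=\kappa(T/\Gamma)$. Applying (3) with $T/\Gamma$ in place of $T$ gives $\sum_tH(\pi_t)^2\le\kappa^2\Gamma+\kappa R_T$. Proposition 1 with $\pi'=\pi^*$ and Cauchy–Schwarz yield

$$R_T\le7\sqrt{\Gamma(\kappa^2\Gamma+\kappa R_T)}+\Gamma\le7\kappa\Gamma+\tfrac12R_T+\tfrac{49}2\kappa\Gamma+\Gamma.$$

Rearranging completes the proof. ∎

## B Proofs for the Local Minimax Regret

In this section, $\kappa=\kappa(T)$, and $\Delta_i$ denotes suboptimality in system $i$. For $|\psi|\le1/3$ we have $2|\psi|\le|g|\le3|\psi|$. Indeed, $v\mapsto\Psi^{-1}(1/2+v)$ is odd, is convex for $v\ge0$, has slope $\sqrt{2\pi}$ at zero, and is below one at $v=1/3$.

**Lemma 5.** *If $\kappa\ge200$, then $L_T\ge10^{-6}\kappa$.*

*Proof.* Choose a policy $\pi^\circ$ for which the minimum in Definition 1 is at least $\kappa/2$, and put $h=H(\pi^\circ)$. Then

$$\kappa^2/T\le4h^2,\qquad\Delta(\pi^\circ)\le2h^2/\kappa.$$

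Let $\zeta$, with values in $[-1,1]$, be a density of $P^{\pi^\circ}-P^{\pi^*}$ with respect to $P^{\pi^\circ}+P^{\pi^*}$. For $v,v'\ge0$ not both zero, the ratio $(v-v')^2/(v+v')$ lies between $(\sqrt v-\sqrt{v'})^2$ and twice that value. Therefore

$$\mathbb E_{\pi^\circ}\zeta-\mathbb E_{\pi^*}\zeta=\mathbb E_{\pi^\circ}\zeta^2+\mathbb E_{\pi^*}\zeta^2\in[h^2,2h^2].$$

We take $\psi=4\zeta/\kappa$.

*No policy is good in both alternatives.* Compare any $\pi$ with $\pi^\circ$ in system $1$ and with $\pi^*$ in system $-1$. This gives

$$\Delta_1(\pi)+\Delta_{-1}(\pi)\ge J(\pi^\circ)+J(\pi^*)-2J(\pi)+\frac{4h^2}\kappa\ge\frac{2h^2}\kappa.\tag{10}$$

*Good policies reveal little.* Since $dP^\pi\le2\,dP^{\pi^*}+2(\sqrt{dP^\pi}-\sqrt{dP^{\pi^*}})^2$ and $\zeta^2\le1$, inequality (3) gives

$$\mathbb E_\pi\zeta^2\le4h^2+2H(\pi)^2\le12h^2+2\kappa\,\Delta(\pi).$$

Let $T'=\lfloor\kappa^2/(2\cdot10^4h^2)\rfloor$. Since $h^2\le2$, $\kappa\ge200$ and $\kappa^2\le4h^2T$, we have $1\le T'\le T$ and $T'\ge\kappa^2/(4\cdot10^4h^2)$.

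Consider any learner. If its expected regret in system $0$ exceeds $\kappa/2000$, there is nothing to prove. Otherwise, let $\mathbb P_i$ be the law of its first $T'$ episodes in system $i$, including the chosen policies. Only the appended transition depends on $i$, so the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm1})=\frac12\,\mathbb E_0\sum_{t\le T'}g(\xi_t)^2\le\frac{72}{\kappa^2}\Big(12h^2T'+\frac{\kappa^2}{1000}\Big)\le\frac18.$$

By Pinsker's inequality, both total variation distances are at most $1/4$.

By (10), at least one of the two sums $\sum_{t\le T'}\Delta_{\pm1}(\pi_t)$ is always at least $h^2T'/\kappa\ge\kappa/(4\cdot10^4)$. For one of the two signs $i$, this event has probability at least $1/2$ under $\mathbb P_0$, and hence at least $1/4$ under $\mathbb P_i$. Later episodes add nonnegative regret, so the expected regret in system $i$ is at least $\kappa/(1.6\cdot10^5)$. ∎

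**Lemma 6.** $L_T\le C(1+\kappa\log(2T))$ *for a universal constant $C$.*

*Proof.* Fix $\psi$. Let $\pi^{(0)}=\pi^*$. For $j=\pm1$, let $\pi^{(j)}$ be a policy that is $1/T$-optimal in system $j$ and at least as good there as $\pi^*$. Let $v=\max_j\mathbb E_{\pi^{(j)}}\psi^2$, and let $\bar\pi$ be one of the three policies that attains this maximum.

Put $H_j=H(\pi^{(j)})$ and $d_j=|\mathbb E_{\pi^{(j)}}\psi-\mathbb E_{\pi^*}\psi|$. The choice of $\pi^{(j)}$ and Cauchy–Schwarz give

$$\Delta(\pi^{(j)})\le d_j\le H_j\big(2\mathbb E_{\pi^{(j)}}\psi^2+2\mathbb E_{\pi^*}\psi^2\big)^{1/2}\le2H_j\sqrt v.$$

Inserting this into (3) yields $H_j\le\kappa/\sqrt T+2\kappa\sqrt v$. Hence $d_j\le\kappa/T+5\kappa v$. In each system $i$, it follows that

$$\Delta_i(\bar\pi)\le\frac1T+3\max_jd_j\le\frac{1+3\kappa}T+15\kappa v.$$

The learner plays $\bar\pi$ until $W=\sum_tg(\xi_t)^2$ reaches $8\log(2T)$ or the episodes run out. Let $\tau$ be the length of this phase. Each summand is at most one and has mean at least $4v$, so Wald's identity gives $4v\,\mathbb E\tau\le8\log(2T)+1$. The expected regret of this phase is thus at most $1+3\kappa+4\kappa(8\log(2T)+1)$.

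If episodes remain, the learner rounds $W^{-1}\sum_tg(\xi_t)\,y_{N,t}$ to the nearest $j\in\{-1,0,1\}$ and plays $\pi^{(j)}$ from then on. The stopping rule depends only on the $\xi_t$. Given these, the statistic is $\mathcal N(i,1/W)$, so $j\ne i$ has probability at most $2\mathrm e^{-W/8}\le1/T$. The regret of an episode is at most two, so this phase adds at most three in expectation. ∎

*Proof of Theorem 2.* Lemmas 5 and 6 give the two inequalities. Since $\Gamma_T\ge1$, we have $\kappa(T/\Gamma_T)\le\kappa(T)$. The last claim then follows from Theorem 1 after increasing $C$. ∎

## C Model Complexity of Gaussian Processes

We use the following result of Abbasi-Yadkori (2012, Chapter 3). Let a scalar function $h$ have norm at most $B_f$ in a separable RKHS. Suppose that it is observed at predictable inputs with conditionally 1-sub-Gaussian noise. Then, with probability at least $1-\delta'$, for all sample sizes and all $x$,

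$$|h(x)-\mu(x)|\le\Big(B_f+\sqrt{\log\det(I+K)+2\log(1/\delta')}\Big)\,\sigma(x).$$

Here $K$ is the kernel matrix of the sample, and $\mu$ and $\sigma$ are the GP posterior mean and standard deviation for unit noise variance.

*Proof of Corollary 1.* Applying this result to each coordinate with $\delta'=\delta/p$ gives Assumption 2.

Let $K'$ be the posterior covariance matrix, given $t-1$ episodes, of one coordinate at the $N$ inputs of episode $t$. The Schur complement formula gives $\log\det(I+K')=2(\gamma_t-\gamma_{t-1})$. Since $4p\beta_T^2\ge1$, for $t\le T$ we have

$$Z_t\le4p\beta_T^2\min\{1,\operatorname{tr}K'\}\le8p\beta_T^2\log(1+\operatorname{tr}K')\le16p\beta_T^2(\gamma_t-\gamma_{t-1}).$$

Summing over $t$ proves the claim. ∎

## D Bounds on the Modulus

Both proofs use the identity $\Delta(\pi)=\mathbb E_\pi\sum_{n<N}\big(V_n^*(s_n)-Q_n^*(s_n,a_n)\big)$.

### D.1 Action Penalties

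System (4) has the form (1) with $x=s$, $f=F/(\varsigma\sqrt N)$, $u=Ba/(\varsigma\sqrt N)$ and $\Phi=s+\varsigma y/\sqrt N$.

Let $\mathcal P_k$ denote convolution with $\mathcal N(0,\varsigma^2kI/N)$, and let $W_n=\mathcal P_1V_{n+1}^*$. We first show that the curvature of $W_n$ grows only logarithmically in $N$.

**Lemma 7.** *Under the conditions of Corollary 2, $\|\nabla^2W_n\|\le\varsigma^{-2}(1+22M^2/\varsigma^2)(1+\log N)$.*

*Proof.* If $h$ takes values in an interval of length $l$, then Lemma 1 and rescaling give

$$\|\nabla\mathcal P_kh\|\le\frac l{2\varsigma}\sqrt{\frac Nk},\qquad\|\nabla^2\mathcal P_kh\|\le\frac{lN}{2\varsigma^2k}.\tag{11}$$

In particular, $\lambda=\max_n\sup_s\|\nabla W_n(s)\|$ is finite. The Bellman equation reads

$$V_n^*(s)=\max_a\Big\{r_n(s,a)+W_n\Big(s+\frac{F(s)+B(s)a}N\Big)\Big\}.$$

Hence $V_n^*=W_n+h_n/N$ with $-M\lambda\le h_n\le1+M\lambda$. Set $W_n=h_n=0$ for $n\ge N$. Iterating $W_n=\mathcal P_1W_{n+1}+\mathcal P_1h_{n+1}/N$ gives, for every integer $\ell\ge1$,

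$$W_n=\mathcal P_\ell W_{n+\ell}+\frac1N\sum_{k=1}^\ell\mathcal P_kh_{n+k}.\tag{12}$$

Choose $\ell=\lfloor N\varsigma^2/(16M^2)\rfloor$. By (5) we have $\ell\ge1$, so $\varsigma^2/(32M^2)\le\ell/N\le\varsigma^2/(16M^2)$. Taking gradients in (12) and using (11) and $\sum_{k\le\ell}k^{-1/2}\le2\sqrt\ell$, we find

$$\lambda\le\frac{\sqrt{32}\,M}{2\varsigma^2}+\frac{1+2M\lambda}{4M}.$$

Rearranging gives $1+2M\lambda\le2+12M^2/\varsigma^2$. Only terms with $k\le N$ are nonzero in (12), so taking Hessians gives

$$\|\nabla^2W_n\|\le\frac{16M^2}{\varsigma^4}+\frac{(1+6M^2/\varsigma^2)(1+\log N)}{\varsigma^2}.$$

This implies the claim. ∎

*Proof of Corollary 2.* By Lemma 7 and (5), the Hessian of $a\mapsto W_n(s+(F+Ba)/N)$ has norm at most $\rho/(2N)$. Thus $Q_n^*(s,\cdot)$ is $\rho/(2N)$-strongly concave on $\mathcal A$. With $a^*=\pi_n^*(s)$, we obtain

$$V_n^*(s)-Q_n^*(s,a)\ge\frac\rho{4N}\|a-a^*\|^2\ge\frac{\rho\varsigma^2}{4b^2}\|u(s,a)-u(s,a^*)\|^2.$$

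The inputs $x_n=s_n$ are the same function of $y$ under all policies. Therefore

$$H(\pi)^2\le\mathrm{KL}(P^\pi\|P^{\pi^*})=\frac12\,\mathbb E_\pi\sum_{n<N}\|u(s_n,a_n)-u(s_n,\pi_n^*(s_n))\|^2\le\frac{2b^2}{\rho\varsigma^2}\,\Delta(\pi).$$

This bounds $\kappa$, and Theorem 1 gives the regret bound. ∎

### D.2 Finite Action Sets

*Proof of Corollary 3.* Run $\pi$ and $\pi^*$ with the same noise. Their data coincide unless they choose different actions at some step, and the first such step lies on the trajectory of $\pi^*$.

The probability that this step exists and has a gap below $z$ is at most $(z/z_0)^\alpha$. The probability that it exists and has a gap of at least $z$ is at most $\Delta(\pi)/z$. Since $H^2$ is at most twice the total variation distance,

$$H(\pi)^2\le2(z/z_0)^\alpha+2\Delta(\pi)/z.$$

One of the two terms is at least $H(\pi)^2/2$, so $\kappa(T)\le\max\{2\sqrt T(z/z_0)^{\alpha/2},\,4/z\}$. The choice $z=(z_0^\alpha/T)^{1/(2+\alpha)}$ proves the first claim. For the second, take $z=z_0$, for which the first probability is zero. ∎

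## E Lower Bounds for Other Strategies

### E.1 The System

We take $p=1$, $\mathcal A=\{0,1\}$, $\chi(s,a)=s$ and $N=K+2$, where $K\ge1$ and $\varepsilon\in(0,1)$ are chosen below. Let $\iota=1/(100T)$ and $u_0=\Psi^{-1}(1-\iota)$. The transitions are as follows.

| State | Mean of $y$ | Next state |
|---|---|---|
| start | $0$ | fork if $y>\Psi^{-1}(1-\varepsilon)$, otherwise common |
| common | $\theta_0$ | goal if $y>0$, otherwise end |
| fork | $(2a-1)u_0$ | door 1 if $y>0$, otherwise end |
| door $j\le K$ | $\theta_j$ | door $j+1$ if $y>0$, otherwise end |

Door $K+1$ is the goal. The states goal and end are absorbing, with mean zero. The features are the indicators of the common state and of the $K$ doors.

The terminal reward is $1/2$ at the goal. At the fork in step $1$, action $0$ (*stay*) earns $3/8$, while action $1$ (*push*) earns nothing. All other rewards are zero.

Write $q(\theta)=\prod_{j=1}^K\Psi(\theta_j)$. At the fork, pushing is worth $(1-\iota)q/2$ and staying is worth $3/8+\iota q/2$. Thus staying is strictly better if $q\le3/4$, and the optimal value of the fork always lies in $[3/8,1/2]$.

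The true parameters are $\theta_0=0$ and $\theta_j=\Psi^{-1}(0.98^{1/K})=O(\sqrt{\log(2K)})$ for $j\ge1$. Then $q=0.98$, and pushing is better by at least $1/10$. A policy that reaches the fork and stays with probability $v$ has $\Delta\ge v/10$ and $H^2\le2v$. Hence $\kappa\le20$.

With probability at least $0.99$, the noise at the fork is at most $u_0$ in all $T$ episodes. On this event, which we call $E$, a learner that always stays never sees a door.

### E.2 Proof of Theorem 3

*Part (a).* Take $K=1$, $\varepsilon=1/(40\bar\beta\sqrt T)$ and $t_0=\lceil64\bar\beta^2\rceil\le65\bar\beta^2\le T/2$. Besides $E$, we consider two events:

1. The first $t_0$ episodes all visit the common state. This fails with probability at most $\varepsilon t_0\le0.15$.
2. For every $n\ge64$, the first $n$ noise values at the common state have a sum of absolute value at most $n/2$. This fails with probability at most $\sum_{n\ge64}2\mathrm e^{-n/8}\le0.01$.

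All three events hold together with probability at least $3/4$. On their intersection, we show by induction that the learner's policy stays in every episode $t>t_0$.

Suppose that the door has not been visited before episode $t$. Let $n\in[t_0,T)$ be the number of earlier visits to the common state, and let $\beta\in[1,\bar\beta]$ be the current radius. The ellipsoid is

$$(1+n)(\theta_0-\hat\theta_0)^2+\theta_1^2\le\beta^2,\qquad|\hat\theta_0|\le1/2.$$

Every point in it has $|\theta_0|\le5/8$, and $\Psi'\ge0.3$ on this range.

Compare any feasible point that has $\theta_1>1/2$ with the feasible point $(\hat\theta_0+\beta/\sqrt{1+n},\,0)$. Its first coordinate is smaller by at least

$$\frac{\beta-\sqrt{\beta^2-1/4}}{\sqrt{1+n}}\ge\frac1{8\bar\beta\sqrt T}=5\varepsilon.$$

It therefore loses at least $\frac{1-\varepsilon}2\cdot0.3\cdot5\varepsilon>\varepsilon/2$ in value through the common state. It gains at most $\varepsilon/8$ through the fork.

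The optimistic parameter thus has $\theta_1\le1/2$, so $q\le\Psi(1/2)<3/4$ and its optimal policy stays almost surely. On $E$, the door remains unvisited, which completes the induction. Consequently,

$$R_T\ge(T-t_0)\,\frac\varepsilon{10}\ge\frac{\sqrt T}{800\bar\beta}.$$

*Part (b).* Take $K=\lceil\log_2(100T)\rceil$ and $\varepsilon=1/2$. Until a door is visited, $\theta_1,\dots,\theta_K$ are independent centered Gaussians under the posterior. The posterior mean of $q$ is then $2^{-K}$, so greedy exploitation stays.

Thompson sampling pushes only if its sample has $q>3/4$, which requires $\theta_j>0$ for all $j\ge1$. For any scaling of the covariance, this has probability at most $2^{-K}\le1/(100T)$ per episode.

By a union bound that includes the complement of $E$, each of the two learners stays in all $T$ episodes with probability at least $0.98$. Its regret is then at least $T\varepsilon/10=T/20$. ∎
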